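\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.25in]{geometry}

\title{A Sharp Threshold for Convex Optimization from Gradient Signs with Feasible Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bO}{\mathrm{O}}
\newcommand{\tO}{\tilde{\mathrm{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Probe}{\textsc{Probe}}

\begin{document}

\maketitle

\begin{abstract}
Ramdas and Singh showed that noisy signs of single partial derivatives can replace gradients in smooth strongly convex optimization, at a cost polynomial in the dimension $d$. Their problem is posed on an arbitrary convex set, but their analysis needs every coordinate line search to end at a stationary point. We determine how far the result extends when queries must stay in the set and the only promise is that the set contains the global minimizer. On the unit ball, with the minimizer at most $r<1$ from the centre, the answer is decided by three angles: one for the condition number $\kappa$, one for the uncertainty in the noise level, and $\arcsin r$. If they sum to less than $\pi$, polynomially many queries suffice. If they sum to more than $\pi$, every randomized algorithm needs $e^{\Omega(d)}$ queries to reach constant accuracy. For noiseless signs, the hard phase is $\kappa>3+2\sqrt2$ and $r>4\sqrt\kappa(\kappa-1)/(\kappa+1)^2$. For noisy signs we find a related transition on every smooth convex body, where the minimax error after many queries $T$ jumps from $\bO(d^2/T)$ to $e^{\Theta(d)}/T$, up to logarithms. Finally, we show that boxes are the only convex bodies whose Cartesian powers are tractable at every condition number.
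\end{abstract}

\section{Introduction}

Ramdas and Singh \cite{RS13} used one-dimensional active learning as the line search of randomized coordinate descent. Their algorithm sees only noisy signs of partial derivatives. For strongly convex and strongly smooth functions, their proof gives error $\tO(d^2/T)$ after $T$ queries, the rate of stochastic gradient descent with real-valued partial derivatives. With noiseless signs the convergence is geometric.

The feasible set $S$ in \cite{RS13} is arbitrary, but the proof takes the derivative to vanish at the minimum of every coordinate chord. This follows from their assumption LkSS. In the presence of a boundary it does not follow from smoothness, and coordinate descent can stall. One would expect a better algorithm to repair this, at least when the global minimizer lies well inside $S$ and the constraint is inactive. We show that in general no algorithm can, and we find exactly where the repair stops being possible.

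Sign methods have since been studied widely \cite{BWAA18}, and particular ones are known to fail \cite{KRSJ19,AGZG26}. It is also classical that projecting a rescaled gradient step can create spurious fixed points \cite{B82}. These are statements about specific algorithms. The published lower bounds we know for all algorithms with one-bit oracles are polynomial in $d$, such as those for function comparisons \cite{JNR12} and the nearly quadratic ones for binary first-order queries \cite{BKM25}. The bound of \cite{VG26} for relative gradient errors concerns the exponent of the condition number. On the positive side, \cite{KNT21} minimize smooth convex functions with an interior minimizer on any convex body, using $\tO(d^4)$ exact signs of derivatives in \emph{arbitrary} directions. Our results separate coordinate directions from arbitrary ones exponentially, on the Euclidean ball and at condition number $6$.

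Sections 1 and 2 give the setup and the geometry. Section 3 proves the lower bound on the ball, Section 4 matches it, and Section 5 treats other domains.

\subsection{Setup of Optimization with Feasible Queries}

Let $\F$ be the class of $\lambda$-strongly convex functions $f:\R^d\to\R$ with $H$-Lipschitz gradient, where $H>\lambda>0$, and let $\kappa=H/\lambda$. Norms are Euclidean, $B(r)$ is the ball of radius $r$ around $0$, and $d\ge2$. We write $x^*$ for the minimizer of $f$ over $\R^d$ and $f^*=f(x^*)$. We will use the standard bounds
\begin{equation}\label{pl}
2\lambda\,(f(x)-f^*)\ \le\ \|\nabla f(x)\|^2\ \le\ 2H\,(f(x)-f^*).
\end{equation}

An algorithm is given a convex body $S$, meaning a compact convex set with nonempty interior, and the promise that $x^*\in S$. It makes $T$ adaptive and possibly randomized queries $(x,j)\in S\times\{1,\dots,d\}$, and returns $\hat x\in S$. Its error is $f(\hat x)-f^*$. It knows all parameters of the problem class. Constants may depend on those parameters, but never on $d$, $T$ or the target error $\epsilon$. The notation $\tO$ also hides logarithmic factors.

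\subsection{Exact and Stochastic Gradient-Sign Oracles}

The \emph{exact} oracle returns the sign of $\partial_jf(x)$. The \emph{stochastic} oracle returns a fresh random $\hat s\in\{-1,+1\}$ with mean
$$m_j(x)=w_j(x)\,\partial_jf(x),\qquad \mu\le w_j(x)\le M,$$
where the gains $w_j(x)$ are unknown and $\mu>0$. This is the condition $|\eta(x)-\frac12|=\Theta(|\partial_jf(x)|)$ of \cite{RS13}, imposed on all of $S$ with its constants written out. We assume $MH\operatorname{diam}(S)\le\frac12$, so that $|m_j(x)|\le\frac12$ on $S$.

Our hard instances have gains that do not depend on $x$. Their oracle returns the sign of $\partial_jf(x)$ plus uniform noise on $[-1/w_j,1/w_j]$. The noise is thus symmetric and additive, and only its scale in each coordinate is unknown.

Put $\rho=M/\mu$. Let $\sigma=\min(\rho,\kappa)$ for the stochastic oracle and $\sigma=\kappa$ for the exact one. For $t\ge1$ define $\theta(t)\in[0,\pi/2)$ by
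$$\sin\theta(t)=\frac{t-1}{t+1},\qquad\cos\theta(t)=\frac{2\sqrt t}{t+1}.$$

\subsection{Summary of Contributions}

\begin{itemize}
\item Let $S=B(1)$, and suppose that $\|x^*\|\le r$ for a known $r\in(0,1)$. Define
\begin{equation}\label{Phi}
\Phi=\theta(\kappa)+\theta(\sigma)+\arcsin r .
\end{equation}
If $\Phi>\pi$, reaching a small constant error takes $e^{\Theta(d)}$ queries (Theorems \ref{Tlower} and \ref{Tupper}).

\item If $\Phi<\pi$, error $\epsilon$ can be reached with $\bO(d\log d\,\log(1/\epsilon))$ exact signs or $\tO(d^2/\epsilon)$ stochastic signs (Theorem \ref{Tupper}). So the rates of \cite{RS13} can be recovered all the way up to the threshold.

\item Suppose only that $x^*\in S$, and let $\rho\le\kappa$. On every smooth convex body, the minimax error for large $T$ is $\bO(d^2/T)$ if $(\sqrt\kappa-1)(\sqrt\rho-1)<2$. It is $e^{\Theta(d)}/T$, up to logarithms, if the inequality is reversed (Theorem \ref{Tbody}).

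\item The domains $K^N$ can be handled with $\mathrm{poly}(N)$ exact signs at every condition number if and only if the convex body $K$ is an axis-parallel box (Theorem \ref{Tbox}).
\end{itemize}

\section{Preliminary Insights}

\subsection{Connections Between Angles}

Curvature and unknown gains have the same effect: each can turn a vector by a bounded angle. The following is a form of the Kantorovich inequality.

\begin{lemma}\label{angle}
(i) If $g\ne0$ and $v_j=w_jg_j$ with $0<w\le w_j\le tw$ for all $j$, then $\angle(v,g)\le\theta(t)$.

(ii) If $f\in\F$ and $x\ne x^*$, then $\angle(\nabla f(x),x-x^*)\le\theta(\kappa)$.
\end{lemma}

\begin{proof}
In (i) we have $\ip{v-wg}{twg-v}\ge0$, and so
$$w(1+t)\ip vg\ \ge\ \|v\|^2+tw^2\|g\|^2\ \ge\ 2w\sqrt t\,\|v\|\|g\|.$$
In (ii) the same starting inequality holds with $v=\nabla f(x)$, $g=x-x^*$, $w=\lambda$ and $t=\kappa$, by \cite[Theorem 2.1.12]{N04}.
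\end{proof}

The cosine of $\theta(\kappa)+\theta(\sigma)$ has the sign of
$$4\sqrt{\kappa\sigma}-(\kappa-1)(\sigma-1)=\big[2-(\sqrt\kappa-1)(\sqrt\sigma-1)\big]\big[\sqrt{\kappa\sigma}-1+\sqrt\kappa+\sqrt\sigma\big].$$
Hence $\theta(\kappa)+\theta(\sigma)<\pi/2$ exactly when $(\sqrt\kappa-1)(\sqrt\sigma-1)<2$. This is the classical condition for positivity of the Jordan product of two positive definite matrices \cite{S62,N79}. The condition $\Phi>\pi$ now reads
$$(\sqrt\kappa-1)(\sqrt\sigma-1)>2\quad\text{and}\quad r>\sin\big(\theta(\kappa)+\theta(\sigma)\big)=\frac{2(\sqrt\kappa+\sqrt\sigma)(\sqrt{\kappa\sigma}-1)}{(\kappa+1)(\sigma+1)}.$$
For exact signs, the critical radius is $0.96$ at $\kappa=9$ and about $0.39$ at $\kappa=100$. It behaves like $4/\sqrt\kappa$ for large $\kappa$.

\subsection{The Two-Dimensional Argument}

Here is the idea behind \eqref{Phi}. Signs reveal a vector $v$ whose coordinates agree with those of $\nabla f(x)$ up to factors in $[1,\sigma]$. Projected descent along $-v$ is blocked at a point $x$ of the unit sphere only if $v$ is a positive multiple of $-x$. Consider the chain of directions
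$$v,\qquad\nabla f(x),\qquad x-x^*,\qquad x.$$
Consecutive angles are at most $\theta(\sigma)$, $\theta(\kappa)$ and $\arcsin r$. So if $\Phi<\pi$, descent is never blocked.

If $\Phi>\pi$, the three turns can be arranged in a plane so that it is blocked. In high dimension there are exponentially many choices for that plane. To defeat all algorithms, we must make the answers independent of the choice at nearly every point of $S$, and do so without increasing $\kappa$.

\subsection{Moving the Minimizer of a Quadratic}

We use Wells' extension theorem \cite{W73}, in the form of \cite[Theorem 3.4]{ALM18}. It says that values $F_x$ and vectors $G_x$ on an arbitrary subset of $\R^d$ extend to a function with $L$-Lipschitz gradient whenever, for all pairs of points,
$$\big|F_x-F_{x'}-\tfrac12\ip{G_x+G_{x'}}{x-x'}\big|\le\tfrac L4\|x-x'\|^2-\tfrac1{4L}\|G_x-G_{x'}\|^2 .$$
The left side does not change when a quadratic is subtracted from the data. Subtract $\frac{H+\lambda}4\|x\|^2$ and take $L=\frac{H-\lambda}2$. We find that data $(f_x,g_x)$ extend to a member of $\F$ whenever
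\begin{equation}\label{wells}
2(H-\lambda)\big|f_x-f_{x'}-\tfrac12\ip{g_x+g_{x'}}{x-x'}\big|\le\ip{g_x-g_{x'}-\lambda(x-x')}{H(x-x')-g_x+g_{x'}}
\end{equation}
for all pairs. For finite sets this is the interpolation condition of \cite{THG17}.

\begin{lemma}\label{plant}
Let $A$ be symmetric with $\lambda I\preceq A\preceq HI$, and let $n,y\in\R^d$. Put
$$a=n-\lambda y,\quad b=Hy-n,\quad q_1=(HI-A)a,\quad q_2=(A-\lambda I)b,$$
and $P=(A-\lambda I)(HI-A)$. There is an $f\in\F$ with minimizer $y$ such that $\nabla f(x)=Ax-n$ on the set
$$E=\big\{x:\ \ip ab-2\ip{q_i}x+x^\top Px>0\ \text{ for }i=1,2\big\}.$$
\end{lemma}

\begin{proof}
On $E$, prescribe $f_x=\frac12x^\top Ax-\ip nx$ and $g_x=Ax-n$. At $y$, prescribe $f_y=-\frac12\ip ny$ and $g_y=0$.

For two points of $E$, the left side of \eqref{wells} is zero and the right side is $(x-x')^\top P(x-x')\ge0$. For a pair $(x,y)$, the left side is
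$$(H-\lambda)\,|\ip{Ay-n}x|=|\ip{q_2-q_1}x|,$$
and the right side is
$$\ip{(A-\lambda I)x-a}{(HI-A)x-b}=\ip ab-\ip{q_1+q_2}x+x^\top Px .$$
The right side minus the left side is the smaller of the two expressions defining $E$. So \eqref{wells} holds. At $x=y$ the last display equals $-\|Ay-n\|^2\le0$. Hence $y\notin E$, and the two prescriptions do not conflict.
\end{proof}

\section{An Exponential Lower Bound on the Ball}

Multiplying $f$ by a constant and dividing the gains by the same constant leaves the answers unchanged. In this section we may therefore assume $H=\sqrt\kappa$ and $\lambda=1/\sqrt\kappa$. Let $\nu=(1,\dots,1)/\sqrt d$.

\subsection{A Hidden Set of Coordinates}

We start from a separable quadratic whose minimizer is infeasible and whose curvature is larger on a random set $U$ of coordinates. Its gradient signs do not depend on $U$. We then use Lemma \ref{plant} to plant the true minimizer in a feasible direction that does depend on $U$. Hiding a random set by concentration is a familiar device for value oracles \cite{FMV11,SV15}.

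\begin{lemma}\label{family}
Let $\pi/2<\psi<\theta(\kappa)+\theta(\sigma)$. There are constants $c_0,C_0>0$ such that the following holds for all large $d$. There is a random set $U\subset\{1,\dots,d\}$, and for each of its values
\begin{itemize}
\item a diagonal matrix $A_U$ with diagonal entries in $[\sigma^{-1/2},\sigma^{1/2}]$,
\item a cone $V_U\subset\{x:\ip\nu x\le0\}$,
\item a function $f_U\in\F$ whose minimizer $y_U$ is a unit vector at angle $\psi$ to $\nu$,
\end{itemize}
with these properties.
\begin{enumerate}
\item[(i)] $\nabla f_U(x)=A_U(x-\nu)$ on $V_U$, and $\|\nabla f_U(x)-A_U(x-\nu)\|\le C_0$ on $\R^d$.
\item[(ii)] $f_U(x)-f_U(y_U)\ge\lambda^2/(2H)$ on $V_U$.
\item[(iii)] $\Pr(x\notin V_U)\le e^{-c_0d}$ for each fixed $x$ with $\ip\nu x\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\tau\in(1,\sigma)$ with $\psi<\theta(\kappa)+\theta(\tau)$. Put $p=\lceil d/(1+\tau)\rceil/d$ and $\tau_d=(1-p)/p$. Then $\tau_d\to\tau$, and $1<\tau_d\le\tau$ for large $d$. Let $U$ be uniform among sets of size $pd$. Let $A=A_U$ have diagonal entries $\tau_d^{1/2}$ on $U$ and $\tau_d^{-1/2}$ elsewhere. The vector
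$$u=\frac{\mathbf 1_U-p\mathbf 1}{\sqrt{dp(1-p)}}$$
is a unit vector orthogonal to $\nu$, and $A$ preserves the plane spanned by $\nu$ and $u$. The vector $n=A\nu$ satisfies
$$\|n\|^2=p\tau_d+\frac{1-p}{\tau_d}=1,\qquad\ip n\nu=2\sqrt{p(1-p)}=\cos\theta(\tau_d).$$
Writing $\vartheta=\theta(\tau_d)$, we thus have $n=\nu\cos\vartheta+u\sin\vartheta$. Define
$$y=y_U=\nu\cos\psi+u\sin\psi .$$
The angle between $n$ and $y$ is $\varphi=\psi-\vartheta$, which converges to a limit in $(0,\theta(\kappa))$. Let $f_U$ be the function given by Lemma \ref{plant} for $A,n,y$.

\emph{The set $E$.} Since $\lambda H=1$ and $\cos\theta(\kappa)=2/(H+\lambda)$, there is a constant $\beta>0$ such that, for large $d$,
$$\ip ab=(H+\lambda)\cos\varphi-2\ge\beta\qquad\text{and}\qquad P\succeq\beta I .$$
The second bound uses $\tau<\kappa$. Both $\cos\vartheta$ and $\cos\varphi$ are at least $2/(H+\lambda)$, so
\begin{align*}
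\ip{q_1}\nu&=\ip{n-\lambda y}{H\nu-n}=H\cos\vartheta+\lambda\cos\varphi-1-\cos\psi\ \ge\ 1-\cos\psi>0,\\
\ip{q_2}\nu&=\ip{Hy-n}{n-\lambda\nu}=H\cos\varphi+\lambda\cos\vartheta-1-\cos\psi\ \ge\ 1-\cos\psi>0 .
\end{align*}
Also, $q_1$ and $q_2$ lie in the plane of $\nu$ and $u$, and have norm at most $2H^2=2\kappa$. Put $\delta_0=\beta/(4\kappa)$ and
$$V_U=\big\{x:\ \ip\nu x\le0,\ \ |\ip ux|\le\delta_0\|x\|\big\}.$$
For $x\in V_U$ we get $2\ip{q_i}x\le\beta\|x\|<\beta+\beta\|x\|^2$, so $V_U\subset E$. For $\|x\|\ge1/\delta_0$ we get $2\ip{q_i}x\le4\kappa\|x\|\le\beta\|x\|^2$, so these points lie in $E$ as well.

\emph{Property (i).} The map $x\mapsto\nabla f_U(x)-A(x-\nu)$ is $2H$-Lipschitz. It vanishes on $V_U$, which contains $0$, and outside $B(1/\delta_0)$. Take $C_0=2H/\delta_0$.

\emph{Property (ii).} On $V_U$ we have $\|\nabla f_U(x)\|\ge\lambda\|x-\nu\|\ge\lambda$. Apply \eqref{pl}.

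\emph{Property (iii).} We can generate $U$ by including each coordinate independently with probability $p$, and then conditioning on $|U|=pd$. That event has probability at least $1/(d+1)$, because $pd$ is the mode of the binomial distribution. Hoeffding's inequality therefore gives
$$\Pr\big(|\ip ux|>\delta_0\|x\|\big)\le2(d+1)\exp\big(-2\delta_0^2\,p(1-p)\,d\big).$$
Since $p\to1/(1+\tau)$, this is at most $e^{-c_0d}$ for some $c_0>0$ and all large $d$.
\end{proof}

\subsection{Placing the Instance at the Boundary}\label{place}

Let $x_0$ be a boundary point of $S$ with outer normal $\nu$. For a scale $s>0$, define
$$F_U(x)=s^2f_U\big((x-x_0)/s\big),\qquad w_j=\sqrt{\mu M}\,/\,(A_U)_{jj}.$$
Then $F_U\in\F$, and its minimizer is $x_0+sy_U$. The gains lie in $[\mu,M]$ because $\sigma\le\rho$. On the set $x_0+V_U$, Lemma \ref{family} gives
\begin{equation}\label{decoy}
\nabla F_U(x)=A_U(x-x_0-s\nu),\qquad F_U(x)-\min F_U\ge\frac{s^2\lambda^2}{2H}.
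\end{equation}

Define the \emph{reference oracle} as follows. In the exact model it returns the sign of $(x-x_0-s\nu)_j$. In the stochastic model it returns a random sign with mean
$$m^0_j(x)=\sqrt{\mu M}\,(x-x_0-s\nu)_j .$$
It does not depend on $U$, and by \eqref{decoy} it agrees with the oracle of $F_U$ on $x_0+V_U$. Suppose that all the minimizers $x_0+sy_U$ lie in $S$. By (iii), each $x\in S$ belongs to $x_0+V_U$ for some $U$. So $|m_j^0|\le\frac12$ on $S$, and the reference oracle is well defined.

\begin{theorem}\label{Tlower}
Let $S=B(1)$, $r\in(0,1)$ and $\Phi>\pi$. For either oracle, there is a $c>0$ such that the following holds for all large $d$. For every randomized algorithm making at most $e^{cd}$ queries, there is an instance with $\|x^*\|=r$ on which its error is at least $c$ with probability at least $3/4$.
\end{theorem}

\begin{proof}
Take $\psi=\pi-\arcsin r$, which satisfies the hypothesis of Lemma \ref{family}. Take $x_0=\nu$ and $s=-\cos\psi>0$. Then
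$$\|x_0+sy_U\|^2=1+2s\cos\psi+s^2=\sin^2\psi=r^2 .$$

Run the algorithm against the reference oracle. Its $T$ queries and its output are independent of $U$. By (iii), they all lie in $x_0+V_U$ with probability at least $1-(T+1)e^{-c_0d}$. This is at least $3/4$ if $T\le e^{c_0d/2}$ and $d$ is large.

Couple this run with the run on $F_U$, using the same random seeds for the algorithm and for the oracle. On the event above the two runs coincide, and by \eqref{decoy} the error is at least $s^2\lambda^2/(2H)$. Averaging over $U$ gives the required instance.
\end{proof}

The proof is unchanged if a query returns all $d$ signs, or even their exact means.

\section{Projected Sign Descent Up to the Threshold}

We now show that the threshold in Theorem \ref{Tlower} is exact. Assume $\Phi<\pi$, and fix $R\in(r,1)$ such that $\theta(\kappa)+\theta(\sigma)+\arcsin(r/R)<\pi$. The iterates will stay in $B(R)$, which leaves room for short line searches. Let $\Pi$ be the projection onto $B(R)$.

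\subsection{A Rescaled Gradient from Signs}

For the stochastic oracle with $\rho\le\kappa$, put $v(x)=m(x)/\mu$. In all other cases put $v_j(x)=Ht_j$, where $t_j$ solves $\partial_jf(x-t_je_j)=0$. Here $\partial_jf(x)$ equals $t_j$ times a number in $[\lambda,H]$. So in every case
\begin{equation}\label{field}
v_j(x)\text{ equals }\partial_jf(x)\text{ times a number in }[1,\sigma].
\end{equation}

The point $x-t_je_j$ may be infeasible, so we can only measure a clipped version of $v$. Let $[v]_\ell$ denote $v$ with each coordinate clipped to $[-\ell,\ell]$, and put $\ell_0=H(1-R)$.

\begin{lemma}\label{probe}
For $x\in B(R)$ and $0<\xi\le\ell\le\ell_0$, there is a procedure $\Probe(x,\ell,\xi)$ that makes only feasible queries and returns $\hat v$ with $\|\hat v-[v(x)]_\ell\|\le\xi$. It uses $\bO(d\log(d\ell/\xi))$ exact queries. With the stochastic oracle it uses $\tO(d^2/\xi^2)$ queries and fails with probability at most $\delta$, where the dependence on $1/\delta$ is logarithmic.
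\end{lemma}

\begin{proof}
If $v=m/\mu$, average $\bO(d\xi^{-2}\log(d/\delta))$ answers in each coordinate, divide by $\mu$ and clip. Hoeffding's inequality gives the claim.

Otherwise, for each $j$, bisect the interval $|t|\le\ell/H$ using the sign of $\partial_jf(x-te_j)$, which is the sign of $t_j-t$. These points lie in $B(1)$. Put $h=\xi/(2H\sqrt d)$. In the stochastic case, the mean answer has magnitude at least $\mu\lambda h$ when $|t-t_j|\ge h$. So with high probability, a majority of $\tO(h^{-2})$ answers is correct at every such $t$ that we visit. The clipped value of $t_j$ then stays within $h$ of the current interval. Stop when the interval has length at most $h$, and return $H$ times its midpoint. The error in each coordinate is at most $2Hh=\xi/\sqrt d$.
\end{proof}

\subsection{One Step of Projected Descent}

Let $\Delta(x)=\sqrt{f(x)-f^*}$. By \eqref{pl} and \eqref{field}, the function $\Delta$ is $\sqrt{H/2}$-Lipschitz, and
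\begin{equation}\label{vnorm}
\sqrt{2\lambda}\,\Delta(x)\le\|v(x)\|\le C_1\Delta(x),\qquad\text{where }C_1=\sigma\sqrt{2H}.
\end{equation}
Put $\omega=\theta(\kappa)+\arcsin(r/R)$ and $\zeta=\max(0,-\cos\omega)$. Since $\theta(\sigma)<\pi-\omega$, the number $\Gamma=\cos\theta(\sigma)-\zeta$ is positive. Define
$$\gamma=\frac{\Gamma}{4H\sigma},\qquad\alpha=\frac{\Gamma^2}{16\kappa\sigma},\qquad c_1=\frac{\alpha}{\gamma\sqrt{H/2}}=\frac{\Gamma\sqrt{2H}}{4\kappa}\le\frac{C_1}4 .$$

\begin{lemma}\label{step}
If $x\in B(R)$, $\Delta(x)\le D$ and $\|\tilde v-v(x)\|\le c_1D$, then $\Delta(\Pi(x-\gamma\tilde v))\le(1-\alpha)D$.
\end{lemma}

\begin{proof}
Write $v=v(x)$, $g=\nabla f(x)$, $x^+=\Pi(x-\gamma v)$ and $g^+=\nabla f(x^+)$. Then $\|g^+-g\|\le H\gamma\|v\|$. Moreover,
$$x^+-x=-\gamma v-h\,x^+/R\qquad\text{for some }0\le h\le\gamma\|v\|,$$
and $h>0$ only if $\|x^+\|=R$. In that case $\angle(x^+-x^*,x^+)\le\arcsin(r/R)$. Lemma \ref{angle}(ii) then gives $\angle(g^+,x^+)\le\omega$, so that $-\ip{g^+}{x^+/R}\le\zeta\|g^+\|$. By convexity and Lemma \ref{angle}(i),
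\begin{align*}
f(x^+)-f(x)&\le\ip{g^+}{x^+-x}\le-\gamma\ip{g^+}v+\gamma\zeta\|v\|\|g^+\|\\
&\le-\gamma\|v\|\big(\Gamma\|g\|-2H\gamma\|v\|\big).
\end{align*}
Since $\|g\|\le\|v\|\le\sigma\|g\|$, this is at most $-\frac12\gamma\Gamma\|g\|^2\le-4\alpha\Delta(x)^2$. Hence $\Delta(x^+)\le(1-2\alpha)D$. Replacing $v$ by $\tilde v$ moves $x^+$ by at most $\gamma c_1D$, which changes $\Delta$ by at most $\alpha D$.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg}}

Clipping could spoil the angle bound behind Lemma \ref{step}. However, only a bounded number of coordinates can be clipped at any point, and clipping stops after a bounded number of steps. We can therefore enumerate the missing values. Put
$$D_*=\frac{\ell_0\sqrt{2\lambda}}{4C_1^2},\qquad\xi_0=\frac{c_1D_*}2,\qquad J_0=\Big(\frac{4\sigma H}{\ell_0}\Big)^2,$$
and let $i_0$ be the least nonnegative integer with $(1-\alpha)^{i_0}\sqrt{H/2}\le D_*$. Note that $C_1D_*\le\ell_0/4$, and so $\xi_0\le\ell_0/4$.

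\begin{algorithm}[ht]
\caption{Projected Sign Descent}\label{alg}
\begin{algorithmic}[1]
\STATE $X_0\leftarrow\{0\}$
\FOR{$i=1,\dots,i_0$}
\STATE $X_i\leftarrow\emptyset$
\FOR{each $x\in X_{i-1}$}
\STATE $\hat v\leftarrow\Probe(x,\ell_0,\xi_0)$ and $J\leftarrow\{j:|\hat v_j|\ge3\ell_0/4\}$; skip $x$ if $|J|>J_0$
\STATE add to $X_i$ all points $\Pi(x-\gamma\tilde v)$, where $\tilde v=\hat v$ off $J$ and $\tilde v_J$ ranges over a $\xi_0$-net of the ball of radius $2\sigma H$ in $\R^J$
\ENDFOR
\ENDFOR
\STATE $x\leftarrow$ a point of $X_{i_0}$ minimizing $\|\Probe(x,\ell_0,\xi_0)\|$; \ $D\leftarrow\ell_0/(2C_1)$
\WHILE{$D^2>\epsilon$}
\STATE $x\leftarrow\Pi\big(x-\gamma\,\Probe(x,C_1D,c_1D)\big)$; \ $D\leftarrow(1-\alpha)D$
\ENDWHILE
\STATE \textbf{Output:} $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{Tupper}
Let $S=B(1)$, $\|x^*\|\le r<1$ and $0<\epsilon\le\frac12$. If $\Phi<\pi$, Algorithm \ref{alg} reaches error $\epsilon$ with $\bO(d\log d\,\log(1/\epsilon))$ exact queries. With probability at least $1-\delta$, it does so with $\tO(d^2/\epsilon)$ stochastic queries. If $\Phi\ge\pi$, the same guarantees can be met with $e^{\bO(d)}\log(2/\delta)$ additional queries.
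\end{theorem}

\begin{proof}
Let $\Phi<\pi$. Each net has at most $(1+4\sigma H/\xi_0)^{J_0}$ points, so the lists $X_i$ have size bounded independently of $d$. There are $\bO(\log(1/\epsilon))$ probes in all. By a union bound we may assume that all of them succeed.

\emph{Enumeration.} On $B(R)$ we have $\|v\|\le2\sigma H$. The set $J$ contains every $j$ with $|v_j|\ge\ell_0$, and contains only indices with $|v_j|\ge\ell_0/2$. Thus $|J|\le J_0$, and some $\tilde v$ in line 6 is within $2\xi_0=c_1D_*$ of $v(x)$. We start from $\Delta(0)\le\sqrt{H/2}$. By Lemma \ref{step} and induction, $X_i$ contains a point with
$$\Delta\le\max\big\{D_*,\ (1-\alpha)^i\sqrt{H/2}\big\}.$$

\emph{Selection.} Some point of $X_{i_0}$ therefore has $\|v\|\le C_1D_*$. The point selected in line 9 satisfies
$$\|[v]_{\ell_0}\|\le C_1D_*+2\xi_0\le2C_1D_*\le\ell_0/2 .$$
So none of its coordinates is clipped, and \eqref{vnorm} gives $\Delta\le2C_1D_*/\sqrt{2\lambda}=\ell_0/(2C_1)$.

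\emph{Descent.} As long as $\Delta(x)\le D$, we have $\|v(x)\|\le C_1D$, and the probe in line 11 does not clip. By Lemma \ref{step}, the inequality $\Delta(x)\le D$ is preserved. Each probe costs $\bO(d\log d)$ exact queries or $\tO(d^2/D^2)$ stochastic ones. Summing over the geometric sequence of values of $D$ gives the stated bounds.

\emph{The case $\Phi\ge\pi$.} Lemma \ref{probe}, the bound \eqref{vnorm} and the selection argument do not use $\Phi<\pi$. Fix any $R\in(r,1)$ and an arbitrarily small constant $D_*$. A net of $B(r)$ with $e^{\bO(d)}$ points contains a point with $\Delta\le D_*$. Selection from this net, with probe accuracy $C_1D_*/2$, finds $\bar x\in B(r)$ with $\|\bar x-x^*\|\le C'D_*$, where $C'$ does not depend on $D_*$. The ball of radius $1-r$ around $\bar x$ lies in $S$. After rescaling it, the third angle is at most $\arcsin(C'D_*/(1-r))$. Since $\theta(\kappa)+\theta(\sigma)<\pi$, the first part of the theorem applies to this ball once $D_*$ is small enough.
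\end{proof}

\section{Other Domains}

\subsection{The Minimax Rate on Smooth Convex Bodies}

In Theorems \ref{Tlower} and \ref{Tupper}, the exponential cost is paid once. If the minimizer may be arbitrarily close to the boundary, the cost multiplies the rate instead. For the stochastic oracle, let $\mathcal E_T(S)$ be the minimax expected error after $T$ queries, over all $f\in\F$ with $x^*\in S$ and all admissible gains.

Call a boundary point \emph{regular} if it has only one unit outer normal. If $x_0$ is regular with normal $\nu$ and $\ip\nu y<0$, then $x_0+sy$ is an interior point for all small $s>0$. Otherwise, separating this ray from the interior would produce a second normal.

\begin{theorem}\label{Tbody}
Let $\rho\le\kappa$ and $T\ge2$.
\begin{enumerate}
\item[(a)] If $(\sqrt\kappa-1)(\sqrt\rho-1)<2$, then $\mathcal E_T(S)=\bO(d^2/T)$ for every convex body $S$.
\item[(b)] If $(\sqrt\kappa-1)(\sqrt\rho-1)>2$, there is a $c>0$ such that the following holds for all large $d$. Whenever $S$ has a regular boundary point with normal $(1,\dots,1)/\sqrt d$, there is an $s_0=s_0(S)>0$ such that
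$$\mathcal E_T(S)\ge c\,\min\{s_0^2,\ e^{cd}/T\}\qquad\text{for all }T .$$
For the unit ball, $s_0$ does not depend on $d$.
\item[(c)] In all cases, $\mathcal E_T(S)=\tO(e^{\bO(d)}/T)$.
\end{enumerate}
\end{theorem}

The hypothesis on $S$ in (b) holds for every body with $C^1$ boundary. It also holds for the $\ell_1$ ball and for the simplex $\{x\ge0:\sum_jx_j\le1\}$.

\begin{proof}
(a) By Lemma \ref{angle}, $\ip{m(x)}{x-x^*}\ge a\|x-x^*\|^2$, where $a=\mu\lambda\cos(\theta(\kappa)+\theta(\rho))>0$. We use the standard stochastic approximation argument \cite{NJLS09}. At time $t$, query $x_t$ in a uniformly random coordinate $j$, and let $x_{t+1}$ be the projection of $x_t-d\,\hat s\,e_j/(at)$ onto $S$. The vector $d\,\hat s\,e_j$ has mean $m(x_t)$ and norm $d$. So $u_t=\E\|x_t-x^*\|^2$ satisfies
$$u_{t+1}\le(1-2/t)\,u_t+d^2/(at)^2 .$$
Induction from $t=2$ gives $u_{T+1}\le d^2/(a^2T)$. The expected error is at most $Hu_{T+1}/2$.

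(b) Here $\sigma=\rho$. Normalize as in Section 3, fix $\psi\in(\pi/2,\theta(\kappa)+\theta(\rho))$, and use the instances of Section \ref{place} at the regular point $x_0$. There are finitely many $U$, and $\ip\nu{y_U}=\cos\psi<0$. So there is an $s_0>0$ such that all the minimizers are interior points whenever $0<s\le s_0$. For the unit ball we can take $s_0=-\cos\psi$. Choose
$$s=\min\Big\{s_0,\ \frac{\sqrt{e^{c_0d}/T}}{4MC_0}\Big\}.$$

Let $\mathbb P_0$ and $\mathbb P_U$ be the laws of the whole run under the reference oracle and under $F_U$. By Lemma \ref{family}(i), the mean answers of the two oracles differ by at most $MC_0s$ everywhere, and they agree on $x_0+V_U$. For random signs with means $m,m'\in[-\frac12,\frac12]$, the Kullback--Leibler divergence is at most
$$\frac{(m-m')^2}{1-m'^2}\le\frac43(m-m')^2 .$$
Under $\mathbb P_0$ the queries are independent of $U$. The chain rule and Lemma \ref{family}(iii) therefore give
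$$\E_U\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_U)\le\tfrac43(MC_0s)^2\,Te^{-c_0d}\le\tfrac1{12}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is below $\frac14$. Hence
$$\E_U\,\mathbb P_U(\hat x\in x_0+V_U)\ge1-e^{-c_0d}-\tfrac14\ge\tfrac12 .$$
Now \eqref{decoy} gives $\mathcal E_T(S)\ge s^2\lambda^2/(4H)$.

(c) Suppose we know that $\|x-x^*\|\le s$. Cover the part of $S$ within distance $s$ of $x$ by a net of mesh $s/(4\kappa\rho)$, using at most $(1+8\kappa\rho)^d$ of its points. Some net point has $\|m\|\le\mu\lambda s/4$. Estimate $m$ to within $\mu\lambda s/8$ at each net point, which takes $\tO(e^{\bO(d)}/s^2)$ queries in all. Move to the point whose estimate has the smallest norm. That point has $\|m\|\le\mu\lambda s/2$, so it is within $s/2$ of $x^*$.

Start from $s=\operatorname{diam}(S)\le1/(2MH)$ and repeat until $s^2\le\epsilon$, with total failure probability at most $\epsilon$. The expected error is $\bO(\epsilon)$, and the cost is $\tO(e^{\bO(d)}/\epsilon)$.
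\end{proof}

The method in (a) also solves the instances in (b) at rate $\bO(d^2/T)$ if it is given the noisy partial derivatives themselves. Keeping only their signs therefore costs a factor $e^{\Theta(d)}$.

\subsection{Boxes Are the Only Exception}

The lower bound does not require a constraint that couples many coordinates. It already appears on a product of discs or of triangles.

\begin{theorem}\label{Tbox}
Fix a convex body $K\subset\R^m$. Let $S=K^N$ and $d=mN$, and use the exact oracle.
\begin{enumerate}
\item[(a)] If $K$ is an axis-parallel box, then for every $\kappa$, expected error $\epsilon$ can be reached with $\tO(\kappa d)$ queries.
\item[(b)] Otherwise there are $\lambda,H,c>0$ and a segment $K'$ in the interior of $K$ such that the following holds for all large $N$. Every randomized algorithm making at most $e^{cN}$ queries has error at least $cN$, with probability at least $3/4$, on some $f\in\F$ with $x^*\in(K')^N$.
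\end{enumerate}
\end{theorem}

Every point of $S$ has error $\bO(N)$, so in (b) the algorithm improves on a blind guess by at most a constant factor. Part (a) is the usual analysis of coordinate descent on a box, as in \cite{N12}.

\begin{proof}
(a) For $x\in S$, the points $x+\kappa^{-1}(x_j^*-x_j)e_j$ are feasible. By smoothness and strong convexity, the average of $f$ over these $d$ points is at most
$$f(x)+\frac1{\kappa d}\Big[\ip{\nabla f(x)}{x^*-x}+\frac\lambda2\|x-x^*\|^2\Big]\le f(x)-\frac{f(x)-f^*}{\kappa d}.$$
So minimizing along a random coordinate chord multiplies the expected error by at most $1-1/(\kappa d)$. Bisection performs each such minimization to within $\epsilon/(2\kappa d)$ in value, using logarithmically many signs.

(b) A convex body is the intersection of its supporting half-spaces at regular points \cite[Theorem 18.8]{R70}. Since $K$ is not a box, it has a regular point $z$ whose unit normal $\bar\nu$ is not parallel to an axis. We may assume $0<|\bar\nu_1|<1$. Choose $h\perp\bar\nu$ with $\bar\nu_1h_1=11$; a multiple of $e_1-\bar\nu_1\bar\nu$ will do.

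Let $\chi_1,\dots,\chi_N$ be independent uniform signs. Let $A$ be diagonal, with entry $1+\chi_i/2$ at the first coordinate of block $i$ and entry $1$ elsewhere. Define
$$\nu=\frac{(\bar\nu,\dots,\bar\nu)}{\sqrt N},\qquad n=A\nu,\qquad\bar y=\frac{(\chi_1h-\bar\nu,\ \dots,\ \chi_Nh-\bar\nu)}{\sqrt N}.$$
Then $\|n\|\le\frac32$, $\|\bar y\|^2=1+\|h\|^2$, and
$$\ip n{\bar y}=-1+\frac{\bar\nu_1h_1}2-\frac{\bar\nu_1^2}{2N}\sum_i\chi_i\ \ge\ 4 .$$

Apply Lemma \ref{plant} with $\lambda=\frac14$, a large constant $H$, and $y=\bar y/H$. Here $a=n-\bar y/(4H)$ and $b=\bar y-n$. For large $H$, we get
$$\ip ab\ge1,\qquad P\succeq\tfrac H5I,\qquad\|q_1-Hn\|\le C,\qquad\|q_2\|\le C,$$
where $C$ depends only on $K$. Consider the cone
$$V=\{x:\ \ip\nu x\le0,\ \ \ip nx\le\|x\|/H\}.$$
On $V$, both expressions defining $E$ are at least $1-2(C+1)\|x\|+\frac H5\|x\|^2$. This is positive if $H>5(C+1)^2$. So the function $f$ from Lemma \ref{plant} satisfies $\nabla f(x)=A(x-\nu)$ on $V$. As in Lemma \ref{family}(ii), its error on $V$ is at least $\lambda^2/(2H)$.

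For a fixed $x$ with $\ip\nu x\le0$, we have $\ip nx\le\frac{\bar\nu_1}{2\sqrt N}\sum_i\chi_ix_{i,1}$. Hoeffding's inequality gives $\Pr(x\notin V)\le\exp(-2N/H^2)$.

Place $f$ as in Section \ref{place}, with $x_0=(z,\dots,z)$ and $s=s_0\sqrt N$. Each block of the minimizer is one of the two points $z+(s_0/H)(\pm h-\bar\nu)$. Both are interior to $K$ for a small constant $s_0$, because $z$ is regular. Let $K'$ be the segment joining them. On $x_0+V$, the gradient signs are those of $x-x_0-s\nu$, which do not depend on the $\chi_i$. The error there is at least $Ns_0^2\lambda^2/(2H)$. The coupling argument of Theorem \ref{Tlower} completes the proof.
\end{proof}

\section{Discussion}

On a box, one-dimensional threshold learning is enough to solve $d$-dimensional strongly convex optimization efficiently, as \cite{RS13} proposed. On a ball, it is enough only up to the threshold $\Phi=\pi$. Beyond the threshold, the hard instances become easy again if the algorithm may query a box around $S$, or may ask for exact signs in arbitrary directions \cite{KNT21}. With the stochastic oracle, they also become easy if the gains are known.

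Some questions remain. We have not settled the critical case $\Phi=\pi$, and our algorithms need the class parameters, whereas those of \cite{RS13} adapt to them. The constant in Theorem \ref{Tupper} is also large because of the enumeration. For the stochastic oracle with $\rho\le\kappa$, clipping is unnecessary and the enumeration can be dropped. For exact signs, we do not know whether a bound polynomial in both $d$ and $\kappa$ holds all the way up to the threshold. Finally, for $\rho>\kappa$ we have located the transition only on the ball, and it would be interesting to find the critical depth of the minimizer for other bodies.

\begin{thebibliography}{99}

\bibitem{AGZG26} A. Anikin, A. Gornov, T. Zarodnyuk and A. Gasnikov. Greedy sign-based box splitting: exact solvable classes, sharp thresholds and order-oracle complexity. arXiv:2609.37444, 2026.

\bibitem{ALM18} D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.} 274, 2018. arXiv:1706.02235.

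\bibitem{BKM25} A. Basu, P. Kerger and M. Molinaro. Tight lower bounds for binary first-order oracles for convex optimization. arXiv:2511.02082, 2025.

\bibitem{BWAA18} J. Bernstein, Y.-X. Wang, K. Azizzadenesheli and A. Anandkumar. signSGD: compressed optimisation for non-convex problems. \emph{ICML}, 2018.

\bibitem{B82} D. P. Bertsekas. Projected Newton methods for optimization problems with simple constraints. \emph{SIAM J. Control Optim.} 20, 1982.

\bibitem{FMV11} U. Feige, V. Mirrokni and J. Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM J. Comput.} 40, 2011.

\bibitem{JNR12} K. Jamieson, R. Nowak and B. Recht. Query complexity of derivative-free optimization. \emph{NIPS}, 2012.

\bibitem{KNT21} M. O. Karabag, C. Neary and U. Topcu. Smooth convex optimization using sub-zeroth-order oracles. \emph{AAAI}, 2021. arXiv:2103.00667.

\bibitem{KRSJ19} S. P. Karimireddy, Q. Rebjock, S. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}, 2019.

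\bibitem{NJLS09} A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.} 19, 2009.

\bibitem{N04} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{N12} Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.} 22, 2012.

\bibitem{N79} D. W. Nicholson. Eigenvalue bounds for $AB+BA$, with $A$, $B$ positive definite matrices. \emph{Linear Algebra Appl.} 24, 1979.

\bibitem{RS13} A. Ramdas and A. Singh. Algorithmic connections between active learning and stochastic convex optimization. \emph{ALT}, 2013. arXiv:1505.04214.

\bibitem{R70} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{SV15} Y. Singer and J. Vondr\'ak. Information-theoretic lower bounds for convex optimization with erroneous oracles. \emph{NIPS}, 2015.

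\bibitem{S62} W. G. Strang. Eigenvalues of Jordan products. \emph{Amer. Math. Monthly} 69, 1962.

\bibitem{THG17} A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.} 161, 2017.

\bibitem{VG26} A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

\bibitem{W73} J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{J. Differential Geom.} 8, 1973.

\end{thebibliography}

\end{document}
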